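# Fractional Self-Stabilization: How the Bottom of the Hessian Spectrum Damps the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Damian, Nichani and Lee explain the edge of stability by a feedback loop between the sharpness and the oscillation along the top Hessian eigenvector. Their ODE for this loop cycles forever, while in their experiments the cycles die out quickly. Their full predicted dynamics have one more ingredient, a memory kernel determined by the rest of the Hessian. We ask what this kernel does.

For frozen coefficients and any positive semidefinite Hessian with one eigenvalue at the edge, we find a single number that decides, up to constants, whether the loop settles. We bound the settling time independently of the dimension and identify the scaling limits. When the spectrum has a power law at zero, the limit is a *fractional* Lotka–Volterra equation, which has a longer time scale and smaller spikes than the ODE and oscillates only finitely often. We then study gradient descent itself on a two-layer linear network whose loss follows a scaling law $t^{-\nu}$. We couple it to the sharpness-constrained trajectory for all time and prove that the order of its fractional equation is exactly $\nu$. In this network the ringing of the sharpness reveals the exponent of the scaling law, and the oscillation multiplies the loss by $2^\nu$.

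## 1 Introduction

### 1.1 The Self-Stabilization Loop

When a neural network is trained by gradient descent with learning rate $\eta$, the sharpness $S(\theta):=\lambda_{\max}(\nabla^2L(\theta))$ typically climbs to $2/\eta$ and stays there [1]. Damian, Nichani and Lee [2] showed that the iterates then follow a *constrained trajectory* $\theta_t^\dagger$, which is gradient descent projected onto $S\le2/\eta$. The displacement $x_t$ along the top eigenvector and the excess sharpness $y_t$ are described by their *predicted dynamics*
$$x_{t+1}=-(1+\eta y_t)x_t,\qquad y_{t+1}=\eta\sum_{s=0}^t\beta_{s\to t}\,\frac{\delta_s^2-x_s^2}{2}.\tag{1}$$
Here $\delta_s$ is the amplitude that balances progressive sharpening. The kernel $\beta_{s\to t}$ records how much of a push on the sharpness at step $s$ survives until step $t+1$.

For a constant kernel, (1) rescales to
$$X'=XY,\qquad Y'=1-X^2.\tag{2}$$

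**Lemma 1** ([2]). *Solutions of (2) conserve $X^2-\log X^2+Y^2$.*

The orbits of (2) are therefore periodic. Yet the networks in [2] reach $(|x_t|,y_t)=(\delta_t,0)$ within a few cycles, and the authors expect this of (1) in general [2, Section 7.1]. The kernel is constant only if $\nabla S$, apart from its component along the top eigenvector, lies in the null space of the Hessian. Neural network Hessians instead have many small eigenvalues, spread over many scales [3, 4]. *What does self-stabilization look like when $\nabla S$ is spread over these directions?*

### 1.2 Fractional Self-Stabilization

Lowering the sharpness damages the fit. The other parameters repair the damage, and they must adjust again when the sharpness comes back. This acts on the loop as friction with memory, and the memory is a *learning curve* (Section 4.1). If that curve decays like $t^{-\nu}$ with $0<\nu<1$, then (2) is replaced by
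$$X'=XY,\qquad Y=I^\nu(1-X^2),\qquad\text{where}\quad I^\nu f(\tau):=\frac1{\Gamma(\nu)}\int_0^\tau(\tau-s)^{\nu-1}f(s)\,ds.\tag{3}$$
The ODE (2) is the endpoint $\nu=1$.

We prove four results. Theorem 1 determines, up to constants, when the frozen predicted dynamics converge. Theorem 2 gives their scaling limits, uniformly in time, and shows that (2) is the only limit equation without damping. Theorem 3 describes the solutions of (3). Theorem 4 removes the freezing for a network with a scaling law: there, (3) governs gradient descent itself, and the coupling to $\theta^\dagger_t$ never ends.

## 2 Related Work

The coupling theorem of [2] covers general losses for $O(1/\epsilon)$ steps, where $\epsilon$ is the small parameter recalled below. This is a bounded number of cycles of (2). The central flow of Cohen et al. [5] averages the cycles out. The continuous-time models of Regis and Chewi [6] and Marion [7] keep the amplitude as a variable, and the latter reproduces damped oscillations numerically.

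The closest works are by Berthier [8] and Triggiano [9]. Berthier considers a valley that is nondegenerate in its normal directions. He derives (2) there by a formal multiple-scale expansion and computes the slow drift of its conserved quantity, which can have either sign. Triggiano proves an averaging principle on a finite macroscopic time interval for a similar class of losses. In such a valley, damping is a lower-order correction to (2). We assume no gap at the bottom of the spectrum. Damping can then enter at leading order and change the limit equation, and our estimates hold on an infinite horizon.

The network in Section 6 is the width-one model of Liu et al. [10], with infinitely many features in place of two. Its data satisfy the power-law conditions used in the theory of scaling laws [11, 12].

Our limit equations belong to a class that Levin and Nohel studied in connection with reactor dynamics [13, 14]. In continuous time their convergence is classical and rests on positivity of the kernel [14, 15]. That theory does not decide the behavior of (1), because a discrete step injects energy and convergence can fail (Theorem 1(b)). The linearization of (3) is the fractional oscillator of Gorenflo and Mainardi [16]. We also borrow the elimination of a linear bath from Zwanzig [17], and our energy estimate uses cross terms in the spirit of hypocoercivity [18].

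## 3 Setup

Parameters lie in a real Hilbert space of finite or infinite dimension. Let $u$ be the top eigenvector at a point of the constrained trajectory, and let $\nabla S^\perp$ be the part of $\nabla S$ orthogonal to $u$. As in [2], put
$$\alpha:=-\nabla L\cdot\nabla S,\qquad\beta:=\|\nabla S^\perp\|^2,\qquad\delta:=\sqrt{2\alpha/\beta},\qquad\epsilon:=\eta\sqrt\alpha.$$
Let $A$ be the restriction of $\eta\nabla^2L$ to $u^\perp$, and let $n:=\nabla S^\perp/\sqrt\beta$.

**Assumption 1** (Frozen Coefficients). $A$, $n$ and $\alpha,\beta>0$ do not depend on $t$.

**Assumption 2** (One Eigenvalue at the Edge). $0\preceq A\preceq\bar aI$ for some $\bar a<2$.

Assumption 1 is dropped in Section 6. Under it, $\beta_{s\to t}=\beta k_{t-s}$, where
$$k_j:=\langle n,(I-A)^jn\rangle=\int(1-a)^j\,d\mu(a)$$
and the probability measure $\mu$ is the spectral measure of $A$ at $n$. Set
$$z_t:=\log(x_t^2/\delta^2),\qquad\sigma_t:=\eta y_t,\qquad F_t:=1-e^{z_t}.$$
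Then (1) is the case $w_0=0$ of
$$z_{t+1}=z_t+2\log|1+\sigma_t|,\qquad w_{t+1}=(I-A)w_t+\epsilon F_tn,\qquad\sigma_t=\epsilon\langle n,w_t\rangle.\tag{4}$$
With $v=\delta w/\sqrt2$, this system is exactly gradient descent on the cubic loss
$$\frac{x^2}{\eta}+\frac{x^2-\delta^2}2\,\nabla S^\perp\cdot v+\frac1{2\eta}\langle v,Av\rangle.$$
We write $\Delta f_t:=f_{t+1}-f_t$ throughout.

## 4 The Memory of Self-Stabilization

### 4.1 The Friction Kernel Is a Learning Curve

The following coordinates separate the direction that changes the sharpness from those that preserve it.

**Lemma 2** (Friction Coordinates). *There is a finite measure $\rho$ on $[0,\bar a]$ such that*
$$\psi(s):=\Big(\int\frac{d\mu(a)}{s+a}\Big)^{-1}=s+\int\frac{s}{s+a}\,d\rho(a)\qquad(s>0).$$
*A closed $A$-invariant subspace containing $n$ is isometric to the space of pairs $(\sigma,m)$, where $\sigma\in\mathbb R$ and $m$ is a function of $a$ with $m(0)=0$, with squared norm $\sigma^2+\int_{a>0}m^2\,d\rho/a$. Under this isometry $n=(1,0)$, and the quadratic form of $A$ is $\int(\sigma-m)^2d\rho$.*

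Writing $\epsilon w_t=(\sigma_t,m_t)$ turns the update of $w$ into
$$\Delta\sigma_t=-\int(\sigma_t-m_t)\,d\rho+\epsilon^2F_t,\qquad\Delta m_t=a(\sigma_t-m_t).\tag{5}$$
When $w_0=0$ we can eliminate $m$ and obtain
$$\Delta\sigma_t+\sum_{s<t}K(t-1-s)\,\Delta\sigma_s=\epsilon^2F_t,\qquad K(t):=\int(1-a)^t\,d\rho(a).\tag{6}$$
The ODE (2) keeps only the first term on the left. The second term opposes every past change of the sharpness.

To interpret $K$, suppose the Hessian on $u^\perp$ has the Gauss–Newton form $J^*J$, and let $J_0$ be the restriction of $J$ to $n^\perp$. The construction of $\rho$ then gives
$$K(2t)=\eta\,\big\|(I-\eta J_0J_0^*)^tJn\big\|^2.$$
The vector $Jn$ is the change in predictions caused by a move along $n$. So $K(2t)$ is proportional to the loss after $t$ steps of relearning that change with the sharpness held fixed.

### 4.2 Three Regimes: A Heuristic Derivation

Suppose that one cycle takes about $T$ steps. For $z$ to move by order one we need $\sigma\approx1/T$. On this time scale the left side of (6) has size $\psi(1/T)\sigma$, and it must balance $\epsilon^2$. This suggests the following definition.

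**Definition 1** (Time Scale and Friction). The *time scale* $T$ is the unique solution of $\psi(1/T)=\epsilon^2T$. The *friction* is
$$\phi:=1-\frac{s\psi'(s)}{\psi(s)}\Big|_{s=1/T}\in[0,1].$$

For a fixed spectrum and $\epsilon\to0$, the balance gives three regimes.

| Spectrum near zero | Order of $\psi(s)$ | Order of $T$ | Limit of $\phi$ | Equation for $Y$ |
|---|---|---|---|---|
| $\mu(\{0\})>0$ | $s$ | $\epsilon^{-1}$ | $0$ | $Y'=1-X^2$ |
| $\mu([0,a])\sim Ba^{1-\nu}$ | $s^\nu$ | $\epsilon^{-2/(1+\nu)}$ | $1-\nu$ | $Y=I^\nu(1-X^2)$ |
| $\int d\mu/a<\infty$ | $1$ | $\epsilon^{-2}$ | $1$ | $Y=1-X^2$ |

Friction removes a fraction of order $\phi$ of the energy in each cycle. Discretization adds a fraction of order $1/T^2$ per step, hence $1/T$ per cycle. We should therefore expect convergence exactly when $\phi T$ is large.

## 5 Theoretical Results

### 5.1 When the Loop Settles

**Theorem 1.** *Consider (1) under Assumptions 1 and 2, with $y_0=0$ and $x_0\ne0$.*

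*(a) For every $R$ there is $C=C(R,\bar a)$ such that, if $|z_0|\le R$ and $\phi T\ge C$, then for all $t\ge1$,*
$$\Big(\log\frac{x_t^2}{\delta^2}\Big)^2+(T\eta y_t)^2\le\frac{CT}{\phi\,t}.$$

*(b) There is $c_1=c_1(\bar a)>0$ such that, if $\phi T\le c_1$ and $|x_0|\ne\delta$, then either $|\eta y_t|>1/2$ at some step or $|x_t|$ does not converge to $\delta$.*

The constants depend on the spectrum only through $\bar a$. Part (a) says that the loop settles within $O(T/\phi)$ steps. Part (b) covers the toy model of [2], where $\phi=0$. For a fixed spectrum and $\epsilon\to0$,
$$\phi T=\frac{\int a(a+1/T)^{-2}\,d\mu}{\int(1+aT)^{-1}\,d\mu}\ \longrightarrow\ \frac{\int_{a>0}d\mu/a}{\mu(\{0\})}.$$
So the convergence expected in [2] holds for all small $\epsilon$ if $\mu$ has no atom at zero, or if $\int_{a>0}d\mu/a=\infty$.

### 5.2 The Scaling Limits

**Definition 2** (Rescaled Spectrum). Let $\pi$ be the image of $\epsilon^2T^2\,d\mu(a)/(1+aT)$ under $a\mapsto\omega=aT$.

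This is a probability measure on the compact space $[0,\infty]$. Hence every sequence of problems has a subsequence along which $\pi$ converges weakly to some $\pi_\infty$. For $\tau>0$ let
$$U(\tau):=\int\frac{1+\omega}{\omega}\,(1-e^{-\omega\tau})\,d\pi_\infty(\omega),$$
where the integrand is extended continuously to $\omega=0$ and $\omega=\infty$. The limit equation is
$$Z(\tau)=z_0+2\int_0^\tau U(\tau-s)\big(1-e^{Z(s)}\big)\,ds,\qquad X:=e^{Z/2},\qquad Y:=Z'/2.\tag{7}$$
If $\pi_\infty$ is the point mass at $0$, then $U(\tau)=\tau$ and (7) is (2).

**Theorem 2.** *Take a sequence of problems as in Theorem 1, with common $\bar a$ and $z_0$, such that $\epsilon\to0$ and $\pi\to\pi_\infty$. Suppose that $\pi_\infty$ is not the point mass at $0$. Then (7) has a unique solution, it satisfies $|Z|+|Y|=O(\tau^{-1/2})$, and*
$$\sup_{t\ge0}|z_t-Z(t/T)|\to0.$$
*If $\pi_\infty(\{\infty\})=0$, then also $\sup_{t\ge0}|T\eta y_t-Y(t/T)|\to0$.*

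**Corollary 1** (Fractional Limit). *Let $0<\nu<1$, let $\epsilon\to0$, and suppose that $\psi(s/T)/\psi(1/T)\to s^\nu$ for every $s>0$. Then $\phi\to1-\nu$, and both uniform limits of Theorem 2 hold with the solution of (3). This applies to a fixed spectrum with $\mu([0,a])\sim Ba^{1-\nu}$ or $\rho([0,a])\sim Ba^\nu$ as $a\to0$, and in that case $T=\Theta(\epsilon^{-2/(1+\nu)})$.*

The spectrum may vary along the sequence, so these results include finite-dimensional problems of growing size.

### 5.3 Analyzing the Fractional Equation

The linearization of (3) is solved by the Mittag-Leffler function $\mathcal E(\tau):=E_{1+\nu}(-2\tau^{1+\nu})$, whose Laplace transform is $s^\nu/(s^{1+\nu}+2)$. Put $\vartheta:=\pi/(1+\nu)$ and $r:=2^{1/(1+\nu)}$. We use the following facts from [16]:
$$\mathcal E(\tau)=\frac2{1+\nu}\,e^{r\tau\cos\vartheta}\cos(r\tau\sin\vartheta)-\mathcal E_0(\tau),\qquad\mathcal E(\tau)\sim\frac{\tau^{-1-\nu}}{2\Gamma(-\nu)}\quad(\tau\to\infty),\tag{8}$$
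where $\mathcal E_0$ is completely monotone.

**Theorem 3.** *Let $0<\nu<1$, and let $(X,Y)$ solve (3) with $X(0)=e^{z_0/2}$.*

*(a) (Ringing.) As $z_0\to0$, $\log X^2=z_0\mathcal E+O(z_0^2)$ uniformly in $\tau$.*

*(b) (Finitely many cycles.) For every $z_0\ne0$, as $\tau\to\infty$,*
$$\log X^2\sim\frac{z_0\,\tau^{-1-\nu}}{2\Gamma(-\nu)},\qquad Y\sim\frac{z_0\,\tau^{-2-\nu}}{4\Gamma(-1-\nu)}.$$
*In particular, $X$ is eventually monotone.*

*(c) (The first spike.) Let $z_0=-R$ with $R\to\infty$. Then $Y$ has a first positive zero $\tau_1$, and*
$$\tau_1=\Theta\big(R^{1/(1+\nu)}\big),\qquad\max_{[0,\tau_1]}Y=\Theta\big(R^{\nu/(1+\nu)}\big),\qquad P:=X(\tau_1)^2=\Theta(R^\nu).$$
*Moreover, $Pe^{-P}\le X^2\le P$ for all $\tau\ge\tau_1$.*

For comparison, the spike of (2) has height $X^2=\Theta(R)$, and $X^2$ falls back to $e^{-R}$ in every cycle. For any $\nu<1$, it stays above $e^{-O(R^\nu)}$ after the first spike.

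## 6 A Network with a Scaling Law

Consider a two-layer linear network of width one on fixed, uncorrelated features with variances $1>\lambda_1>\lambda_2>\dots\to0$. The output weight is $c$. The input weights are $x$, for the feature of variance $1$, and $b\in\ell^2$ for the others. The labels are uncorrelated with the top feature, as happens when that feature is constant and the labels are centered. The squared loss is
$$L(c,x,b)=\frac12c^2x^2+\frac12\sum_{i\ge1}\lambda_i(cb_i-b_i^\star)^2,\qquad b_i^\star\ne0.\tag{9}$$

**Assumption 3** (Scaling Law). For some $\nu\in(0,1)$ and $B_0>0$, we have $\sum_{\lambda_i\le\lambda}\lambda_i(b_i^\star)^2\sim B_0\lambda^\nu$ as $\lambda\to0$. Also $\bar a:=\eta^2L(0)+2\lambda_1<2$.

For example, $\lambda_i\propto i^{-p}$ and $\lambda_i(b_i^\star)^2\propto i^{-1-p\nu}$ satisfy the first condition. The second keeps all eigenvalues but one away from the edge.

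On $\{x=0\}$ the curvature in the $x$ direction is $c^2$. The constrained trajectory holds this at $2/\eta$ and trains $b$ from zero:
$$\theta_t^\dagger:\qquad c=\sqrt{2/\eta},\qquad x=0,\qquad b_{i,t}^\dagger=\sqrt{\eta/2}\,\big(1-(1-2\lambda_i)^t\big)\,b_i^\star.$$
Let $\rho$ put mass $\eta^2\lambda_i(b_i^\star)^2/2$ at $a=2\lambda_i$, and define $K$ by (6). Direct computation gives
$$L(\theta_t^\dagger)=\frac{K(2t)}{\eta^2}=\Theta(t^{-\nu}),\qquad\epsilon_t^2=4\big(K(t)-K(2t)\big),\qquad\delta_t^2=\frac{\epsilon_t^2}{4\eta}.$$
Progressive sharpening thus persists at all large times, and $\epsilon_t\to0$ at a fixed learning rate. Define
$$T_t:=\Big(\frac{\Gamma(1-\nu)\,t^\nu}{4(1-2^{-\nu})}\Big)^{1/(1+\nu)}.$$

**Theorem 4.** *Let Assumption 3 hold and fix $X_0>0$. Run gradient descent on (9) from step $t_0$, starting at $\theta_{t_0}^\dagger$ with $x$ replaced by $X_0\delta_{t_0}$.*

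*(a) Let $(X,Y)$ solve (3) with the exponent $\nu$ of Assumption 3 and $X(0)=X_0$. Put $\tau_t:=(t-t_0)/T_{t_0}$. As $t_0\to\infty$,*
$$\sup_{t\ge t_0}\ \Big|\frac{|x_t|}{\delta_t}-X(\tau_t)\Big|+\Big|T_t\big(\eta S(\theta_t)-2\big)-Y(\tau_t)\Big|\ \longrightarrow\ 0.$$

*(b) For every sufficiently large fixed $t_0$, as $t\to\infty$,*
$$\begin{aligned}
&L(\theta_t)/L(\theta_t^\dagger)\to2^\nu,&&\text{(Loss)}\\
&\eta S(\theta_t)=2+o(1/T_t),&&\text{(Sharpness)}\\
&|x_t|/\delta_t\to1,\qquad\sup_i|b_{i,t}-b_{i,t}^\dagger|/|b_i^\star|=O(1/T_t).&&\text{(Deviation)}
\end{aligned}$$

The two exponents agree because $\nabla S$ points along $c$, and changing $c$ rescales the whole prediction. The function that must be relearned in Section 4.1 is therefore the target itself.

## 7 Discussion

**Reading the Scaling Law from the Ringing.** By (8), the oscillating part of a small disturbance shrinks in each period by the factor
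$$\exp\Big(2\pi\cot\frac{\pi}{1+\nu}\Big).$$
This is about $0.59$ for $\nu=0.9$ and $0.027$ for $\nu=0.5$. In the network (9) the factor depends only on the scaling exponent, and it determines that exponent. The period at step $t$ has order $t^{\nu/(1+\nu)}$, whereas (2) would predict $1/\epsilon_t=\Theta(t^{\nu/2})$.

**Why a Few Cycles Can Suffice.** With a power-law spectrum the friction tends to $1-\nu$, so the number of visible cycles stays bounded as $\epsilon\to0$. This is consistent with the fast settling reported in [2]. We have not measured $\phi$ on those networks. Doing so requires only $\nabla S$ and linear solves with $A+I/T$.

**The Cost of Oscillation.** In (9) the oscillation contributes a fixed fraction of the loss forever. It leaves the scaling exponent unchanged, but gradient descent needs asymptotically twice as many steps as the constrained trajectory to reach a given loss.

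## 8 Future Work

### 8.1 Entering the Edge of Stability

Like the coupling theorem of [2], Theorem 4 starts near the constrained trajectory with $|x|$ comparable to $\delta$. It does not cover the earlier sharpening phase, or an initial ratio $|x|/\delta$ that vanishes with $\epsilon$. Theorem 3(c) suggests that memory makes the later dynamics much less sensitive to this ratio.

### 8.2 General Networks

Theorems 1 and 2 assume frozen coefficients, nonnegative curvature and one eigenvalue at the edge. We have removed the first assumption only for (9). For a deep network, it remains to determine when relearning $Jn$ has the same exponent as learning the labels.

## Appendix A: Notation

The energy and the dissipation of (4) are
$$g_t:=e^{z_t}-1-z_t+\|w_t\|^2,\qquad D_t:=\langle w_t,Aw_t\rangle.$$
The constant $C$ may change from line to line. It depends on $\bar a$ and on the bounds assumed in the statement being proved. In the proofs of Theorem 3, Theorem 4 and Lemma 5 it may also depend on $\nu$ and on the fixed network. We write $*$ for convolution on $[0,\infty)$.

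## Appendix B: Proofs

### B.1 Properties of the Kernel

**Proof of Lemma 2.** On $\mathbb Rn\oplus n^\perp$ write
$$A=\begin{pmatrix}h_0&h^*\\h&A_0\end{pmatrix}.$$
Let $\varsigma$ be the spectral measure of $A_0$ at $h$. Identify the cyclic subspace of $h$ with $L^2(\varsigma)$, so that $h=1$ and $A_0$ is multiplication by $a$. Then $\mathbb Rn\oplus L^2(\varsigma)$ is $A$-invariant.

Since $A\succeq0$, we have $\int d\varsigma/(a+s)\le h_0$ for all $s>0$. Hence $\varsigma(\{0\})=0$ and $\int d\varsigma/a\le h_0$. Let $\rho$ be $d\varsigma/a$ plus an atom of mass $h_0-\int d\varsigma/a$ at zero. Writing elements of $L^2(\varsigma)$ as $-m/a$ gives the stated norm and quadratic form. Finally, the Schur complement formula gives
$$\psi(s)=s+h_0-\int\frac{a\,d\rho}{s+a}=s+\int\frac{s\,d\rho}{s+a}.\qquad\square$$

In terms of $\mu$ and $\rho$, Definition 1 reads
$$\epsilon^2T^2\int\frac{d\mu}{1+aT}=1,\qquad\epsilon^2T\int\frac{a\,d\mu}{(a+1/T)^2}=\phi,\tag{10}$$
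$$1+\int\frac{d\rho}{a+1/T}=\epsilon^2T^2,\qquad\int\frac{d\rho}{(1+aT)^2}=\phi\,\epsilon^2T.\tag{11}$$
In particular $\epsilon T\ge1$, and $\epsilon^2\le3/T$ when $T\ge1$. So if $\phi T$ is large, then $T$ is large and $\epsilon$ is small.

Because $\bar a<2$, there is $c_0>0$ with $|1-a|\le e^{-c_0a}$ on $[0,\bar a]$. Thus both $t|1-a|^t$ and $\sum_{j<t}|1-a|^j$ are at most
$$\frac{Ct}{1+at}\le C\Big(1+\frac tT\Big)\frac{T}{1+aT}.$$
By (10), it follows that for $t\ge1$,
$$\epsilon^2\sum_{j<t}|k_j|+\epsilon^2t\,\|(I-A)^tn\|^2\le\frac CT\Big(1+\frac tT\Big).\tag{12}$$
We also use Young's convolution inequality in the following form. If $\xi_{t+1}=(1-a)\xi_t+\zeta_t+\zeta_t'$ with $0<a\le\bar a$, then
$$\sum_{t\le N}\xi_t^2\le C\Big[\frac{\xi_0^2}a+\frac1{a^2}\sum_{t<N}\zeta_t^2+\frac1a\Big(\sum_{t<N}|\zeta_t'|\Big)^2\Big].\tag{13}$$

Two exact identities will be used repeatedly. First, $\Delta\|w_t\|^2=-2D_t+2\sigma_tF_t+\|\Delta w_t\|^2$, so for $\sigma_t>-1$,
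$$\Delta g_t=-2D_t+\|\Delta w_t\|^2+e^{z_t}\sigma_t^2+2\big(\sigma_t-\log(1+\sigma_t)\big).\tag{14}$$
Second, by the update of $m$ in (5), the function $\hat m_t:=m_t-az_t/2$ satisfies
$$\hat m_{t+1}=(1-a)\hat m_t-\tfrac12a^2z_t+a\big(\sigma_t-\tfrac12\Delta z_t\big).\tag{15}$$

### B.2 Proof of Theorem 1

The next two lemmas allow $w_0\ne0$. They are proved in Section B.6.

**Lemma 3** (Energy Estimate). *There is $C_0=C_0(\bar a)$ with the following property. For every $R$ there is $C$ such that, if $g_0\le R$ and $\phi T\ge C$, then*
$$\sup_tg_t\le C_0g_0,\qquad\sum_t\big(z_t^2+T^2\sigma_t^2\big)\le Cg_0T/\phi.$$

Call a state *$R$-tame* if $|z|\le R$, $|\sigma|\le R/T$, and $|m(a)|\le R\min(a,1/T)$ for all $a$.

**Lemma 4** (Decay). *For every $R$ there is $C$ such that, if $\phi T\ge C$ and the initial state is $R$-tame, then $\sup_tg_t\le C$ and $z_t^2+T^2\sigma_t^2\le CT/(\phi t)$ for all $t\ge1$.*

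**Proof of Theorem 1.** Part (a) is Lemma 4 with $w_0=0$.

For (b), assume that $|\sigma_t|\le1/2$ for all $t$. By (10) and $\epsilon T\ge1$, we have $\phi T\ge\mu(\{a>1/T\})/8$. If $c_1\le1/16$, this gives $\mu([0,1/T])\ge1/2$, and then (10) gives $\epsilon T\le2$. Hence $T|\Delta\sigma_t|\le2\|\Delta w_t\|$.

Let $\xi_t:=\sigma_t-m_t$, so that $\xi_0=0$ and $\xi_{t+1}=(1-a)\xi_t+\Delta\sigma_t$. Apply (13) to $m$ when $0<a\le1/T$ and to $\xi$ when $a>1/T$. Since $\xi=\sigma$ at $a=0$, we get for every $a$
$$\sum_{t<N}\xi_t^2\le\frac C{(1+aT)^2}\sum_{t<N}\big(\sigma_t^2+T^2(\Delta\sigma_t)^2\big).$$
Now $D_t=\epsilon^{-2}\int\xi_t^2\,d\rho$, so (11) yields
$$\sum_{t<N}D_t\le C\phi T\sum_{t<N}\big(\sigma_t^2+\|\Delta w_t\|^2\big).$$
The last term of (14) is at least $\sigma_t^2/2$. For small enough $c_1$ we conclude that
$$g_N\ge g_0+\Sigma_N/4,\qquad\text{where }\Sigma_N:=\sum_{t<N}\sigma_t^2\text{ and }g_0>0.$$

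Suppose that $z_t\to0$. Then $\sigma_t\to0$, so $m_t(a)\to0$ boundedly and $\int|m_t|\,d\rho\to0$. By (15), $|m_t|/a=O(1+\Sigma_t)$ uniformly in $a$. Hence $\int m_t^2\,d\rho/a=o(1+\Sigma_t)$, and so $g_t=o(1+\Sigma_t)$. This contradicts the last display. $\square$

### B.3 Proof of Theorem 2 and Corollary 1

**Proof of Theorem 2.** By (10), $\phi=\int\frac\omega{1+\omega}\,d\pi$, which has a positive limit. Also $T\ge1/\epsilon\to\infty$. So Lemma 4 applies with a uniform constant, and $z_t$ is bounded.

Fix $N$. By (12), $|\sigma_t|\le C_N/T$ for $t\le NT$. The linear interpolations of $z_t$ in the variable $\tau=t/T$ are therefore uniformly Lipschitz on bounded intervals. Pass to a subsequence along which they converge locally uniformly to some $Z$, and put $F:=1-e^Z$.

Define
$$U_t:=\epsilon^2T\sum_{j<t}k_j=\int\frac{1+\omega}\omega\big(1-(1-\omega/T)^t\big)\,d\pi(\omega).$$
If $t/T\to\tau>0$, this integrand differs from that of $U(\tau)$ by $o(1)$, uniformly on $[0,\bar aT]$. Hence $U_t\to U(\tau)$. By (12), $U_t$ is bounded for $t\le NT$. The slopes $T\Delta F_s$ are bounded and converge weakly to $F'$. Summation by parts now gives
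$$T\sigma_t=U_tF_0+\sum_{s=0}^{t-2}U_{t-1-s}\,\Delta F_s\ \longrightarrow\ U(\tau)F(0)+(U*F')(\tau)=(U*F)'(\tau).$$
Since $\Delta z_t=2\sigma_t+O(T^{-2})$, the limit $Z$ solves (7). The solution is unique by Grönwall's inequality, so the whole sequence converges.

If $\pi_\infty(\{\infty\})=0$ and $t/T\to0$, then
$$|U_t|\le C\int(1+\omega)\min(t/T,1/\omega)\,d\pi\to0=U(0+).$$
In this case $T\sigma_t$ converges uniformly down to $\tau=0$.

Finally, Lemma 4 gives $|z_t|+T|\sigma_t|\le C\sqrt{T/t}$, and this bound passes to $(Z,Y)$. The error on $t\ge NT$ is thus $O(N^{-1/2})$, and $N$ is arbitrary. $\square$

**Proof of Corollary 1.** We have $\int\frac{1+\omega}{s+\omega}\,d\pi=\psi(1/T)/\psi(s/T)$. So every limit point $\pi_\infty$ satisfies
$$\int\frac{1+\omega}{s+\omega}\,d\pi_\infty=s^{-\nu}.$$
Letting $s\to\infty$ shows that $\pi_\infty(\{\infty\})=0$. Differentiating at $s=1$ shows that $\phi\to1-\nu$. The Laplace transform of $U$ is $s^{-1-\nu}$, so $U(\tau)=\tau^\nu/\Gamma(1+\nu)$ and (7) is (3).

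For the last claim, use $\int\frac{d\mu}{s+a}=\int_0^\infty\frac{\mu([0,a])}{(s+a)^2}\,da$, or the same identity for $\rho$. In either case $\psi(s)/s^\nu$ has a positive limit as $s\to0$. In the second case this limit is $B\,\Gamma(1+\nu)\Gamma(1-\nu)$. $\square$

### B.4 Proof of Theorem 3

Let $Z:=\log X^2$. Apply Corollary 1 to $d\mu=(1-\nu)a^{-\nu}da$ on $[0,1]$. It shows that $Z$ is bounded and tends to zero. Together with Lemma 3, it also gives $\sup|Z|=O(|z_0|)$ as $z_0\to0$.

**Parts (a) and (b).** Put $Q:=e^Z-1-Z$. Then $Z=z_0-2I^{1+\nu}(Z+Q)$. Taking Laplace transforms and using $\mathcal E'(0)=0$ gives
$$Z=z_0\mathcal E+\mathcal E'*Q,\qquad2Y=z_0\mathcal E'+\mathcal E''*Q.$$
Since $\mathcal E_0$ is completely monotone, the asymptotic relation in (8) may be differentiated. Near zero, $\mathcal E''=O(\tau^{\nu-1})$. So $\mathcal E'$ and $\mathcal E''$ are integrable, and (a) follows.

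Let $W(\tau):=(1+\tau)^{-1-\nu}$. There is $C_1$ with $|\mathcal E|\le C_1W$ and $|\mathcal E'|*W\le C_1W$. Because $Z\to0$, we have $|Q|\le|Z|/(2C_1)+C_2W$ for some $C_2$. On every bounded interval, therefore,
$$\sup\frac{|Z|}W\le C_1(|z_0|+C_2)+\frac12\sup\frac{|Z|}W.$$
Thus $Z=O(W)$ and $Q=O(\tau^{-2-2\nu})$. Splitting each convolution at $\tau/2$ gives $\mathcal E'*Q=O(\tau^{-2-\nu})$ and $\mathcal E''*Q=O(\tau^{-2-2\nu})$. These are negligible compared with $\mathcal E$ and $\mathcal E'$ respectively, which proves (b).

**Part (c), up to the spike.** Let $p:=e^Z$, so that $Y=\tau^\nu/\Gamma(1+\nu)-I^\nu p$. Define $\tau_*$ and $V$ by
$$2\tau_*^{1+\nu}=\Gamma(2+\nu)R,\qquad V:=\tau_*^\nu/\Gamma(1+\nu).$$
Then $V^{1+\nu}=\Theta(R^\nu)$ and $R/\tau_*\ge V$.

The function $Z$ lies below the convex function $-R+2\tau^{1+\nu}/\Gamma(2+\nu)$, which vanishes at $\tau_*$. Hence $p(\tau_*-s)\le e^{-Vs}$ for $0\le s\le\tau_*$. It follows that $Y>0$ on $(0,\tau_*]$ and that $Z(\tau_*)\ge-2V^{-1-\nu}$. It also follows that $[0,\tau_*]$ contributes at most $V^{-\nu}$ to $I^\nu p(\tau)$ for any $\tau\ge\tau_*$.

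After $\tau_*$, as long as $Y\ge V/2$, we have $p'/p\ge V$ and hence $Y\ge V-V^{-\nu}(1+p)$. So $Y$ stays above $V/2$ until $p$ reaches $V^{1+\nu}/4$, which takes time $O(V^{-1}\log V)$. If $Y$ remains nonnegative for a further time $s\le1$, then
$$0\le Y\le2V-\frac{V^{1+\nu}s^\nu}{4\Gamma(1+\nu)},$$
so $s=O(1/V)$. Therefore $\tau_1=\tau_*+o(1)$, $\max_{[0,\tau_1]}Y\sim V$, and $P\ge V^{1+\nu}/4$.

For the upper bound on $P$, note that $Y\le2V$ on $[0,\tau_1]$, so $p(\tau_1-s)\ge Pe^{-4Vs}$. Since $Y(\tau_1)=0$, we get $2V\ge I^\nu p(\tau_1)\ge PV^{-\nu}/C$.

**Part (c), after the spike.** For $\tau>\tau_1$ let
$$f(\tau):=1+\frac\nu{\Gamma(1-\nu)}\int_0^{\tau_1}Y(s)(\tau-s)^{-1-\nu}\,ds.$$
This function is decreasing and at least $1$. Abel inversion gives $1-p=(I^{1-\nu}Y)'$. With $\tilde Y:=Y\mathbf 1_{\tau>\tau_1}$, this reads $(I^{1-\nu}\tilde Y)'=f-p$ for $\tau>\tau_1$. Hence $\tilde Y=I^\nu[(f-p)\mathbf 1_{\tau>\tau_1}]$. Since $Y$ is $C^1$ near $\tau_1$ and vanishes there, we also have $f(\tau_1+)=P$.

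The kernel of $I^\nu$ is a positive mixture of decaying exponentials, so it is positive definite. Thus $\int_{\tau_1}^\tau Y(f-p)\ge0$. Put $\zeta:=Z-\log P$ and integrate by parts to get
$$P\big(e^{\zeta(\tau)}-1\big)\le f(\tau)\zeta(\tau)+\int_{\tau_1}^\tau\zeta\,|f'|.$$
Whenever $\zeta(\tau)=\max_{[\tau_1,\tau]}\zeta$, the right side is at most $P\zeta(\tau)$, which forces $\zeta(\tau)=0$. So $\zeta\le0$ on $[\tau_1,\infty)$. The same inequality now gives $-P\le f\zeta\le\zeta$. $\square$

### B.5 Proof of Theorem 4

The measure $\rho$ of Section 6 defines an operator $A$ through the norm and quadratic form of Lemma 2. Its total mass is $\eta^2L(0)$, so Cauchy–Schwarz gives $0\preceq A\preceq\bar aI$. By Assumption 3, $\rho([0,a])\sim Ba^\nu$ for some $B>0$. Integration by parts then gives
$$K(t)\sim B\,\Gamma(1+\nu)\,t^{-\nu},\qquad\int(1+at)|1-a|^{t-1}\,d\rho=O(t^{-\nu}),\qquad\Delta\log\epsilon_t^2=O(1/t).\tag{16}$$
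By the proof of Corollary 1, the time scale of the pair $(A,\epsilon_t)$ is asymptotic to $T_t$, and its friction tends to $1-\nu$. We may therefore let $T_t$ denote this exact time scale. Because $0<\nu<1$,
$$1/t\ll T_t^{-2}\ll\epsilon_t^2\ll T_t^{-1}.$$

Write $c=\sqrt{2/\eta}\,(1+\gamma)$ and $b_i=\sqrt{\eta/2}\,b_i^\star\,q(2\lambda_i)$. Gradient descent on (9) is exactly
$$\begin{aligned}
x_{t+1}&=-(1+4\gamma_t+2\gamma_t^2)\,x_t,\\
\Delta q_t&=a(1+\gamma_t)\big(1-(1+\gamma_t)q_t\big),\\
\Delta\gamma_t&=-\eta(1+\gamma_t)x_t^2+\int q_t\big(1-(1+\gamma_t)q_t\big)\,d\rho.
\end{aligned}\tag{17}$$
Let $\sigma_t:=4\gamma_t$, $z_t:=\log(x_t^2/\delta_t^2)$, $q_t^\dagger:=1-(1-a)^t$ and $d_t:=q_t-q_t^\dagger$. We will propagate the bound
$$|z_j|+T_j|\sigma_j|\le M.\tag{18}$$

**Lemma 5** (Restart). *For each $M$ there is $R$ such that the following holds for every fixed $N$ and all large $t_0$. Let $t_0\le s<t\le s+NT_s$, and assume (18) for $t_0\le j<t$. Then $\sup_a|d_t|=O(1/T_t)$. Moreover, there is a solution $(\tilde z,\tilde\sigma,\tilde m)$ of (4) with $\epsilon=\epsilon_s$, started at time $s$ from an $R$-tame state, such that*
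$$|z_t-\tilde z_t|+T_s|\sigma_t-\tilde\sigma_t|=o(1).$$
*The error tends to zero as $s\to\infty$, uniformly in $t_0$ and $t$. If $s=t_0$, the starting state is $(z_{t_0},0,0)$.*

**Proof of Theorem 4.** Take $M:=2+\sup(|Z|+|Y|)$, where $Z=\log X^2$. The bound (18) holds at $t_0$. Suppose that it holds for $t_0\le j<t$.

If $t\le t_0+NT_{t_0}$, use Lemma 5 with $s=t_0$, together with Corollary 1. They show that $(z_t,T_t\sigma_t)$ is within $o(1)$ of $(Z,Y)(\tau_t)$.

Otherwise, let $s>t_0$ be the first index with $s+NT_s\ge t$. Since $T_{s-1}/T_s\to1$, we have $t-s\ge NT_s/2$. Also $T_t/T_s\to1$. Lemmas 4 and 5 give
$$|z_t|+T_t|\sigma_t|\le C_MN^{-1/2}+o(1),\tag{19}$$
where $C_M$ does not depend on $N$.

Choose $N\ge C_M^2$ and then $t_0$ large. In both cases (18) holds at $t$, so by induction it holds forever. The two estimates are now available for every $N$. Letting $t_0\to\infty$ and then $N\to\infty$ proves (a), with $\sigma_t$ in place of $\eta S(\theta_t)-2$. For fixed $t_0$, letting $t\to\infty$ and then $N\to\infty$ in (19) gives $z_t\to0$ and $T_t\sigma_t\to0$. With the bound on $d_t$, this proves the deviation claims in (b).

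For the sharpness, note that $q_t\to1$ boundedly and $\gamma_t,x_t\to0$, uniformly in $t_0\le t$. The $(c,b)$ block of $\eta\nabla^2L(\theta_t)$ therefore converges in norm to an operator isometric to $A$. The $(x,x)$ entry is $2+\sigma_t+\sigma_t^2/8$, and the off-diagonal block is $O(|x_t|)$. Since $\bar a<2$,
$$\eta S(\theta_t)=2+\sigma_t+O(\sigma_t^2+x_t^2)=2+\sigma_t+o(1/T_t).$$

For the loss, we have $1-(1+\gamma_t)q_t=(1-a)^t+O(1/T_t)$ uniformly in $a$. Hence, by (16),
$$\eta^2L(\theta_t)=\eta(1+\gamma_t)^2x_t^2+\int\big(1-(1+\gamma_t)q_t\big)^2d\rho=\big(K(t)-K(2t)\big)+K(2t)+o(t^{-\nu}).$$
The claim follows from $K(t)/K(2t)\to2^\nu$. $\square$

### B.6 Proofs of Auxiliary Lemmas

**Proof of Lemma 3.** Put $C_0:=2+4/(2-\bar a)$. Fix $N$ and suppose that $\bar g:=\max_{t\le N}g_t\le C_0R+1$. For small $\epsilon$ and $t\le N$, the quantities $|z_t|$ and $|F_t|$ are then comparable and at most $C\sqrt{\bar g}$. Moreover,
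$$|\sigma_t|\le\epsilon\sqrt{\bar g}\le\tfrac12,\qquad|\Delta z_t|+|\Delta F_t|\le C|\sigma_t|,\qquad\sigma_t\Delta z_t\ge\sigma_t^2.$$
Define
$$\mathsf F:=\sum_{t<N}F_t^2,\qquad\mathsf S:=T^2\sum_{t<N}\sigma_t^2,\qquad\mathsf D:=\bar g+\sum_{t<N}D_t.$$

*Step 1: the force controls the sharpness.* Split $n=n'+n''$ by the spectral projections of $A$ onto $[0,1/T]$ and $(1/T,\bar a]$, and split $\sigma=\sigma'+\sigma''$ accordingly. By (10),
$$\epsilon^2\|n'\|^2\le2/T^2,\qquad\epsilon^2\langle n'',A^{-1}n''\rangle\le2/T.$$
Cauchy–Schwarz then gives
$$|\sigma_t'|\le\frac{\sqrt{2\bar g}}T,\qquad|\sigma_t''|\le\sqrt{\frac{2D_t}T},\qquad|\Delta\sigma_t'|\le\frac{\sqrt{2TD_t}+2|F_t|}{T^2}.$$
Summing by parts,
$$\sum_{t<N}\sigma_t^2\le\sum_{t<N}\sigma_t''\Delta z_t+\big[\sigma_t'z_t\big]_0^N-\sum_{t<N}z_{t+1}\Delta\sigma_t'.$$
Multiplying by $T^2$ gives
$$\mathsf S\le C\sqrt{T\mathsf D\,\mathsf S}+CT\bar g+C\sqrt{\mathsf F+\bar g}\,\big(\sqrt{T\mathsf D}+\sqrt{\mathsf F}\big).$$
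Therefore $\mathsf S\le C(\mathsf F+T\mathsf D)$.

*Step 2: the dissipation controls the force.* Let $\ell:=\epsilon TA(A+I/T)^{-2}n$ and $\Lambda_t:=\langle\ell,w_t\rangle$. By (10), $\epsilon\langle\ell,n\rangle=\phi$, so
$$\phi F_t=\Delta\Lambda_t+\langle\ell,Aw_t\rangle.$$
By Cauchy–Schwarz and (10),
$$\langle\ell,Aw_t\rangle^2\le\phi TD_t,\qquad\Lambda_t^2\le\phi T^3D_t,\qquad\Lambda_t^2\le\phi T^2\bar g.$$
Multiply the identity by $F_t$ and sum by parts. Using $D_N\le2\bar g$ and $\phi\le1$, we get
$$\phi\mathsf F=\big[F_t\Lambda_t\big]_0^N-\sum_{t<N}\Lambda_{t+1}\Delta F_t+\sum_{t<N}F_t\langle\ell,Aw_t\rangle\le CT\mathsf D+C\sqrt{T\mathsf D}\,\sqrt{\phi(\mathsf F+\mathsf S)}.$$
Together with Step 1, this gives
$$\mathsf F+\mathsf S\le CT\mathsf D/\phi.\tag{20}$$

*Step 3: the energy added by discretization.* The update of $w$ gives
$$\|\Delta w_t\|^2=F_t\Delta\sigma_t-\tfrac12\Delta D_t+\tfrac12\langle\Delta w_t,A\Delta w_t\rangle.$$
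Sum this over $t<N'$ for any $N'\le N$, and sum the first term by parts. Since $D_0\le2g_0$,
$$(1-\bar a/2)\sum_{t<N'}\|\Delta w_t\|^2\le g_0+C\epsilon\bar g+C\mathsf S/T^2.$$
The last two terms of (14) are at most $C\sigma_t^2$. So (14) and (20) give
$$g_{N'}+2\sum_{t<N'}D_t\le\frac{C_0}2\,g_0+C\Big(\epsilon+\frac1{\phi T}\Big)\mathsf D.$$
It follows that $\mathsf D$ is at most $3/2$ times the right side. When $\phi T$ is large we absorb the last term and obtain $\bar g\le\mathsf D\le C_0g_0$.

Finally, one step increases $\|w\|$ and $|z|$ by at most $C\epsilon$. So $g_{N+1}\le C_0R+1$, and the hypothesis on $\bar g$ holds for every $N$ by induction. Letting $N\to\infty$ in (20) completes the proof. $\square$

**Proof of Lemma 4.** Since $\min(a,1/T)^2/a\le2T^{-2}/(a+1/T)$, tameness and (11) give $g_0\le C$. By Lemma 3,
$$\sup_tg_t\le C,\qquad\sum_tz_t^2\le\frac{CT}\phi,\qquad\sum_t\sigma_t^2\le\frac C{\phi T}\le C.$$

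For $a\ge1/T$, applying (13) to $m$ gives $\sum_tm_t^2\le C/(\phi T)$. For $0<a<1/T$, apply (13) to (15), with $\zeta_t=-a^2z_t/2$ and $\zeta_t'=O(a\sigma_t^2)$. This gives
$$\sum_tm_t^2\le C(a+a^2T/\phi)\le Ca/\phi.$$
In both cases
$$\sum_t\frac{m_t^2}a\le\frac{C}{\phi T\,(a+1/T)}.$$
Integrating against $\rho$ and using (11), we find $\sum_t\|w_t\|^2\le CT/\phi$. Hence $\sum_tg_t\le CT/\phi$.

Lemma 3, started at time $s$, gives $g_t\le C_0g_s$ for all $s\le t$. Averaging over $s$ yields
$$g_t\le\frac{CT}{\phi\,(t+1)},$$
which is the required bound on $z_t^2$.

To bound $\sigma_t$, let $j:=\min(\lceil t/2\rceil,\lceil T\rceil)$ and unroll $j$ steps of (4). By (12),
$$|\sigma_t|\le\epsilon\|(I-A)^jn\|\,\|w_{t-j}\|+\epsilon^2\sum_{i<j}|k_i|\,|F_{t-1-i}|\le C\sqrt{\frac{g_{t-j}}{jT}}.$$
If $j=\lceil T\rceil$, use $g_{t-j}\le CT/(\phi t)$. Otherwise use $g_{t-j}\le C$ and $j\ge t/2$. Either way, $T^2\sigma_t^2\le CT/(\phi t)$. $\square$

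**Proof of Lemma 5.** For $p\in\{1,2\}$, the sequence $T_i^{-p}$ decays like a power of $i$ with exponent less than $1$. Splitting the sum at $j/2$ therefore gives, uniformly in $a$,
$$\sum_{t_0\le i<j}a\,e^{-c_0a(j-1-i)}\,T_i^{-p}\le CT_j^{-p}.\tag{21}$$

*Step 1: reduction to (5).* By (17),
$$d_{j+1}=\big(1-a(1+\gamma_j)^2\big)d_j+a\gamma_j-a(2\gamma_j+\gamma_j^2)q_j^\dagger,\qquad d_{t_0}=0.$$
For large $t_0$, and after decreasing $c_0$, the coefficient of $d_j$ has modulus at most $e^{-c_0a}$. So (18) and (21) give $d_j=O(1/T_j)$ for $j\le t$. Substituting this back,
$$4d_{j+1}=4(1-a)d_j-a\sigma_j+2a(1-a)^j\sigma_j+O(aT_j^{-2}).$$
Define $m$ by $m_{t_0}=0$ and $\Delta m_j=a(\sigma_j-m_j)$. By (21), $m_j=O(1/T_j)$ and
$$4d_j+m_j=2a(1-a)^{j-1}\sum_{t_0\le i<j}\sigma_i+O(T_j^{-2})=O\Big(\frac{aj\,|1-a|^{j-1}}{T_j}+T_j^{-2}\Big).$$
The integrand in (17) expands as
$$q_j\big(1-(1+\gamma_j)q_j\big)=q_j^\dagger(1-q_j^\dagger)-d_j-\gamma_j+O\Big(\frac{|1-a|^j}{T_j}+T_j^{-2}\Big).$$
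We have $4\int q_j^\dagger(1-q_j^\dagger)\,d\rho=\epsilon_j^2$ and $4\eta x_j^2=\epsilon_j^2e^{z_j}$. By (16), the error terms integrate to $O(j^{-\nu}/T_j+T_j^{-2})=o(\epsilon_j^2)$. Hence, for $t_0\le j<t$,
$$\Delta\sigma_j=-\int(\sigma_j-m_j)\,d\rho+\epsilon_j^2\big(1-e^{z_j}+o(1)\big),\qquad\Delta z_j=2\log(1+\sigma_j)+O(T_j^{-2}).\tag{22}$$

*Step 2: a tame state.* Write $T=T_s$ and $\epsilon=\epsilon_s$. By (15), (21) and (22), $|m_s|\le C(a+T^{-2})$. We also know that $|m_s|\le C/T$. So the state
$$\big(z_s,\ \sigma_s,\ m_s\mathbf 1_{a\ge T^{-2}}\big)$$
is $R$-tame for some $R=R(M)$. Start $(\tilde z,\tilde\sigma,\tilde m)$ from it. By Lemma 4, $\tilde z$ is bounded and $|\tilde\sigma|\le C\epsilon\le1/2$.

*Step 3: comparison.* The discarded part of $m_s$ decays freely. It acts in (22) as an extra force of size at most
$$C\rho([0,T^{-2}])/T=O(T^{-1-2\nu})=o(\epsilon^2).$$
Also $\epsilon_j/\epsilon\to1$ uniformly on $[s,s+NT]$. Subtracting the two linear systems gives, for $s\le j\le t$,
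$$\sigma_j-\tilde\sigma_j=\epsilon^2\sum_{s\le i<j}k_{j-1-i}\big(e^{\tilde z_i}-e^{z_i}+o(1)\big).$$
Let $E_j:=\max_{s\le i\le j}|z_i-\tilde z_i|$. By (12) and (22),
$$T|\sigma_j-\tilde\sigma_j|\le C_N\big(E_j+o(1)\big),\qquad E_{j+1}\le E_j+\frac{C_N}T\big(E_j+o(1)\big),$$
the first for $j\le t$ and the second for $j<t$. Since $E_s=0$ and $t-s\le NT$, Grönwall's inequality gives $E_t=o(1)$. The first bound then gives $T|\sigma_t-\tilde\sigma_t|=o(1)$. $\square$
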